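# Mixed-integer KKT points along singular arcs: none or exponentially many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the KKT-critical points, in the sense of De Marchi, of a time-discretized optimal control problem with one binary control, near a relaxed solution with singular arcs. The count is governed by the sign of an explicit function $\kappa$ that depends on the integration scheme. If $\kappa$ is negative somewhere on a singular arc, there are no such points on any fine mesh. Under the strengthened Kelley condition, the same holds for every Runge–Kutta method of order at least three. If $\kappa$ is positive, there are $\exp(N\mathcal E+o(N))$ of them, where $N$ is the number of steps and $\mathcal E$ is the integrated binary entropy of the relaxed control. This holds for a set of $N$ with bounded gaps under a nonresonance condition, and for all $N$ when $\kappa$ exceeds an explicit threshold. In particular, the explicit and implicit Euler discretizations of one problem can have exponentially many KKT-critical points and none, respectively.

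**Keywords.** Mixed-integer nonlinear programming, necessary optimality conditions, discrete maximum principle, singular arcs, Runge–Kutta methods.

**AMS MSC.** 49K15, 49M25, 90C11, 90C46.

## 1 Introduction

De Marchi [1], building on [2], has proposed a Lagrangian optimality concept for mixed-integer nonlinear programs in which the integer variables are neither fixed nor relaxed. Points that satisfy it are called *KKT-critical*. They are the target of the methods in [1, 3], whose main application is the optimal control of hybrid systems after time discretization.

We ask how many KKT-critical points such a discretized problem has. If there are none, these methods have no target. If there are about as many as there are roundings of the relaxed solution, criticality does little to select among them. We study the case in which the relaxed solution takes fractional values along *singular arcs*, and find that both extremes occur.

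The control problem reads

$$
\text{minimize } J(z):=g(s(1))\quad\text{subject to}\quad \dot s=F(s,z):=A(s)+zB(s),\quad s(0)=s_0,\quad z(t)\in\{0,1\}. \tag{OCP}
$$

Running costs and explicit time dependence are included by adding states. Let $h:=1/N$ and $t_k:=kh$, and let $\Phi_h(s,z)$ denote one integration step with $z$ held constant. The discretized problem is

$$
\begin{aligned}
&\text{minimize } g(s_N)+\gamma h^2\sum_{k=0}^{N-1}z_k(1-z_k)\quad\text{over } x=(s,z)\in\mathcal X:=\mathbb R^{nN}\times\{0,1\}^N\\
&\text{subject to } \Phi_h(s_k,z_k)-s_{k+1}=0,\qquad k=0,\dots,N-1 .
\end{aligned}\tag{P$_N$}
$$

The standard transcription has $\gamma=0$. The additional term is a classical concave penalty [10]. It vanishes on $\mathcal X$, but it affects derivatives and hence criticality. The following is assumed throughout.

**Assumption 1.1.**

- (a) The functions $A,B\colon\mathbb R^n\to\mathbb R^n$ and $g\colon\mathbb R^n\to\mathbb R$ are of class $C^\infty$.
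- (b) The trajectories of all measurable controls $z\colon[0,1]\to[0,1]$ exist on $[0,1]$ and lie in a common compact set.
- (c) $\Phi_h$ is a consistent Runge–Kutta method, explicit or implicit.

By (b), we may cut off the data far from the trajectories and suppose that they have compact support. Then $\Phi_h$ is smooth in $(s,z,h)$ for small $|h|$, and

$$
\Phi_h=s+hF+\vartheta h^2(D_sF)F+O(h^3)
$$

for a constant $\vartheta$. This constant is $0$ for explicit Euler, $1$ for implicit Euler, and $1/2$ for methods of order at least two. With $p$ denoting the adjoint variable, the central quantity of this paper is

$$
\kappa(s,p):=(1-2\vartheta)\,\langle p,DB(s)B(s)\rangle+2\gamma. \tag{1.1}
$$

### 1.1 Prompt, Outline and Contribution

For (P$_N$), KKT-criticality is an exact discrete minimum principle for the Hamiltonian linearized in the control. For exact integration it is the sampled-data condition of Bourdin and Trélat [7], restricted to binary controls.

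It has long been known that exact discrete principles can fail at minimizers when the control set is not convex. The established remedy is an approximate principle, whose residual vanishes with the mesh size [4, 5, 6]. Those results leave open whether the exact conditions have solutions, and how many. Work on singular arcs concerns the convergence of relaxed, fractional discrete solutions [8], while rounding theory provides binary approximations without regard to criticality [9]. We know of no earlier count of binary discrete extremals near a singular arc.

Our contributions are the following.

- If $\kappa<0$ at one point of a singular arc, no KKT-critical point lies near the relaxed extremal for any large $N$; see Theorem 3.1.
- For vanishing $\kappa$ we give a nonexistence criterion with a sharp constant. Under the strengthened Kelley condition it covers all methods of order at least three; see Theorem 3.2 and Corollary 3.3.
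- If $\kappa>0$, the KKT-critical controls near a strict local minimizer have the same exponential growth rate as *all* binary controls near it. Under a nonresonance condition this holds for a set of $N$ with bounded gaps; see Theorem 4.2. Above an explicit threshold it holds for all $N$, with no assumption on the structure of the minimizer; see Theorem 4.3.

Problem (P$_N$) satisfies the linear independence constraint qualification at every feasible point. This is one of the qualifications suggested in [1, 3] for the necessity of KKT-criticality. Section 5 shows that it does not suffice, even for global minimizers on arbitrarily fine meshes.

The proofs use two classical tools: modified differential equations [11] and Goh's transformation [12].

### 1.2 Notation and Preliminaries

A *relaxed control* is a measurable function $z\colon[0,1]\to[0,1]$. Vectors in $[0,1]^N$ are identified with step functions, and those in $\{0,1\}^N$ are called *binary controls*. The supremum norm is written $\|\cdot\|$. The metric

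$$
d(z,u):=\max_{t\in[0,1]}\Big|\int_0^t(z-u)\Big|
$$

induces the weak-$*$ topology on the relaxed controls, which therefore form a compact space. Convergence of controls refers to $d$ unless stated otherwise.

We write $[X,Y]:=DY\,X-DX\,Y$ and $w=(s,p)$, and define

$$
\sigma(w):=\langle p,B\rangle,\qquad \sigma_1(w):=\langle p,[A,B]\rangle,\qquad \sigma_2(w,z):=\langle p,[A+zB,[A,B]]\rangle .
$$

Along solutions of $\dot s=F$, $\dot p=-(D_sF)^\top p$ one has $\dot\sigma=\sigma_1$ and $\dot\sigma_1=\sigma_2$. We set $b(w):=\sigma_2(w,0)-\sigma_2(w,1)$.

The binary entropy $\operatorname{Ent}(x):=-x\log x-(1-x)\log(1-x)$ satisfies

$$
L\operatorname{Ent}(\nu/L)-\log(L+1)\le\log\binom L\nu\le L\operatorname{Ent}(\nu/L). \tag{1.2}
$$

We use two equidistribution theorems of Weyl [16]. If $1,\theta_1,\dots,\theta_K$ are linearly independent over $\mathbb Q$, then $(j\theta)_{j\ge0}$ is equidistributed modulo $\mathbb Z^K$. The values at $j=0,1,\dots$ of a real quadratic polynomial with irrational leading coefficient are equidistributed modulo $1$.

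## 2 Optimality Concepts

### 2.1 Critical Controls and Extremals

Let $\mathcal L(x,p)$ be the Lagrangian of (P$_N$), with multiplier $p_{k+1}$ for the $k$-th constraint. Following [1], a feasible point $x$ is **KKT-critical** if, for some $p$ and some $\Delta>0$,

$$
\Psi(x,p,\Delta):=\max\big\{\langle\nabla_x\mathcal L(x,p),x-x'\rangle : x'\in\mathcal X,\ \|x'-x\|_{\rm PL}\le\Delta\big\}=0 .
$$

Here $\|\cdot\|_{\rm PL}$ is a norm of the real-valued components only. Since $\mathcal X$ is a product,

$$
\Psi(x,p,\Delta)=\Delta\,\|\nabla_s\mathcal L\|_{\rm dual}+\sum_k\max\{0,(2z_k-1)\,\partial_{z_k}\mathcal L\}. \tag{2.1}
$$

The first term vanishes exactly when $p_N=\nabla g(s_N)$ and $p_k=D_s\Phi_h(s_k,z_k)^\top p_{k+1}$. We use this recursion to define $p_0$ as well. The control $z$ thus determines all $w_k=(s_k,p_k)$.

Let $J_N(z)$, for $z\in[0,1]^N$, be the objective of (P$_N$) with the states eliminated, and put

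$$
\psi_k:=\frac1h\frac{\partial J_N}{\partial z_k}=\frac1h\langle p_{k+1},\partial_z\Phi_h(s_k,z_k)\rangle+\gamma h(1-2z_k).
$$

By (2.1), KKT-critical points correspond one-to-one to binary controls with

$$
(1-2z_k)\,\psi_k\ge0\qquad\text{for all }k. \tag{2.2}
$$

We call these controls **critical**.

Now let $\bar z$ be a relaxed control with state and adjoint $\bar w=(\bar s,\bar p)$, where $\bar p(1)=\nabla g(\bar s(1))$. Write $\bar\sigma(t):=\sigma(\bar w(t))$, and abbreviate $\kappa(t):=\kappa(\bar w(t))$ and $b(t):=b(\bar w(t))$.

**Definition 2.1.** The control $\bar z$ is an **extremal** if, almost everywhere, $\bar z=0$ where $\bar\sigma>0$ and $\bar z=1$ where $\bar\sigma<0$. A **singular arc** is a closed interval of positive length on which $\bar\sigma=0$ and, almost everywhere, $0<\bar z<1$. The control $\bar z$ is a **strict local minimizer** if there is $\rho_0>0$ such that $J(z)>J(\bar z)$ for all relaxed $z$ with $0<d(z,\bar z)\le\rho_0$.

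Local minimizers are extremals because $\bar\sigma$ is the gradient of $J$ at $\bar z$. From now on we fix an extremal $\bar z$ and set

$$
\mathcal Z:=\{t:\bar\sigma(t)=0\},\qquad \mathcal E:=\int_0^1\operatorname{Ent}(\bar z(t))\,dt .
$$

Note that $\mathcal E>0$ whenever there is a singular arc.

**Definition 2.2.** Let $n_N(\rho)$ be the number of critical controls of (P$_N$) with $d(z,\bar z)\le\rho$. Critical controls are **absent** near $\bar z$ if $n_N(\rho)=0$ for some $\rho>0$ and all large $N$. They are **abundant** near $\bar z$ along an infinite set $\mathcal N\subseteq\mathbb N$ if

$$
\liminf_{N\in\mathcal N}\frac1N\log n_N(\rho)\ge\mathcal E\qquad\text{for every }\rho>0 .
$$

The rate $\mathcal E$ cannot be exceeded, even if criticality is ignored.

**Lemma 2.3.** One has
$$\lim_{\rho\to0}\limsup_{N\to\infty}\frac1N\log\#\{z\in\{0,1\}^N:d(z,\bar z)\le\rho\}\le\mathcal E.$$

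*Proof.* Split $[0,1]$ into $M$ equal intervals, and let $\bar z_1,\dots,\bar z_M$ be the means of $\bar z$ on them. If $d(z,\bar z)\le\rho$, the proportion of ones in the $i$-th interval is within $2M\rho+o(1)$ of $\bar z_i$. There are at most $(N+1)^M$ choices for the numbers of ones. By (1.2), the double limit is at most $\frac1M\sum_i\operatorname{Ent}(\bar z_i)$. This tends to $\mathcal E$ as $M\to\infty$, since the piecewise means converge to $\bar z$ in $L^1$. ∎

### 2.2 The Modified System

On binary controls, the scheme is accurately described by the vector field

$$
F^h:=F+h\big(\vartheta-\tfrac12\big)\big[(D_sF)F+z(1-z)\,DB\,B\big].
$$

The terms in $z^2$ cancel, so $F^h=A^h+zB^h$ is again affine in $z$. For a relaxed control $z$, let $w^h[z]$, $J^h(z)$ and $\sigma^h[z]=\langle p,B^h(s)\rangle$ denote the state–adjoint pair, cost and switching function of (OCP) with $F$ replaced by $F^h$.

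**Lemma 2.4.** There is a constant $C_0$ such that the following hold for all $h\in[0,1]$ and all relaxed controls $z,u$, where $y(t):=\int_0^t(z-u)$ and $Y(t):=\int_0^ty$:

- (i) $\|w^h[z]-w^h[u]\|\le C_0\|y\|$;
- (ii) $\|\sigma^h[z]-\sigma^h[u]\|\le C_0\big(\|Y\|+|y(1)|+\|y\|^2\big)$;
- (iii) $\big|J(z)-J(u)-\int_0^1\sigma^0[u]\,(z-u)\big|\le C_0\|y\|^2$.

*Proof.* Write the state–adjoint system as $\dot w=\mathcal A(w)+z\mathcal B(w)$, where $\mathcal B=(B^h,-(DB^h)^\top p)$. Its solutions $w^h[z]$ are uniformly bounded and uniformly Lipschitz. For $w:=w^h[z]$ put $v:=w-y\,\mathcal B(w)$. Differentiation and Taylor expansion give

$$
\dot v=\mathcal A(v)+u\,\mathcal B(v)-y\,[\mathcal A,\mathcal B](w)-y\dot y\,(D\mathcal B\,\mathcal B)(w)+O(y^2).
$$

Since $w$ is Lipschitz, integration by parts bounds the primitives of the last three terms by $C(\|Y\|+\|y\|^2)$.

The state component of $v$ starts at $s_0$. By Gronwall's lemma it stays within $C(\|Y\|+\|y\|^2)$ of the state for $u$. At $t=1$, the adjoint components of $v$ and $w^h[u]$ then differ by at most $C(\|Y\|+|y(1)|+\|y\|^2)$. Gronwall's lemma backward in time gives a bound of this form for $\|v-w^h[u]\|$.

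This proves (i), as $\|Y\|\le\|y\|\le1$. It also proves (ii): the derivative of $\langle p,B^h(s)\rangle$ in the direction $\mathcal B$ is zero, so its values at $w$ and $v$ differ by $O(y^2)$.

For (iii), let $e_r:=\sigma^0[u+r(z-u)]-\sigma^0[u]$ for $r\in[0,1]$. The quantity to be estimated is

$$
\int_0^1\!\!\int_0^1e_r\,\dot y\,dt\,dr=\int_0^1\Big(e_r(1)y(1)-\int_0^1\dot e_r\,y\,dt\Big)dr .
$$

Both $e_r$ and $\dot e_r$ are $O(\|y\|)$ by (i), because $\dot\sigma=\sigma_1(w)$ does not involve the control. ∎

The solution $w^h[z]$ depends smoothly on $h$, uniformly in $z$. In particular,

$$
J^h(z)=J(z)+hJ_1(z)+O(h^2),\qquad J_1(z):=\int_0^1\langle p,\partial_hF^h(s,z)\rangle\,dt,\quad (s,p)=w^0[z]. \tag{2.3}
$$

The integrand is affine in $z$, so $J_1$ is $d$-continuous by Lemma 2.4(i). Since $\dot\sigma^h[z]=\langle p,[A^h,B^h]\rangle$, the same estimate gives

$$
\sigma^h[z]\to\bar\sigma\ \text{ in }C^1[0,1]\qquad\text{as }h\to0\text{ and }z\to\bar z. \tag{2.4}
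$$

**Lemma 2.5.** Uniformly over binary controls $z$ and indices $k$, one has $w_k=w^h[z](t_k)+O(h^2)$, $J_N(z)=J^h(z)+O(h^2)$, and

$$
(1-2z_k)\,\psi_k=(1-2z_k)\,\hat\sigma_k+\frac h2\,\kappa(w_k)+O(h^2),\qquad \hat\sigma_k:=\frac1h\int_{t_k}^{t_{k+1}}\sigma^h[z]. \tag{2.5}
$$

*Proof.* Let $\tilde\Phi_h(\cdot,z)$ be the time-$h$ flow of $F^h(\cdot,z)$. Comparing Taylor expansions gives

$$
\Phi_h=\tilde\Phi_h+\big(\tfrac12-\vartheta\big)h^2z(1-z)\,DB\,B+h^3r(s,z,h)
$$

with $r$ smooth. For $z\in\{0,1\}$, the two maps and their $s$-derivatives therefore differ by $O(h^3)$. The discrete Gronwall lemma yields the first two claims.

Now differentiate the displayed identity in $z$ and pair it with $p_{k+1}$. By variation of constants, the pairing with $\partial_z\tilde\Phi_h$ equals $h\hat\sigma_k$ when evaluated along $w^h[z]$. Evaluation at $(s_k,p_{k+1})$ changes it by $O(h^3)$, since $\partial_z\tilde\Phi_h$ and its $s$-derivative are $O(h)$. Hence

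$$
\psi_k=\hat\sigma_k+h(1-2z_k)\big[(\tfrac12-\vartheta)\langle p_k,DB\,B\rangle+\gamma\big]+O(h^2),
$$

and the bracket equals $\kappa(w_k)/2$. ∎

Formula (2.5) explains the role of $\kappa$. To leading order, both control values are allowed in the band $|\hat\sigma_k|<h|\kappa|/2$ if $\kappa>0$, and neither is allowed there if $\kappa<0$.

## 3 Absence of Critical Points

If critical controls are not absent near $\bar z$, there are critical controls $z=z^N\to\bar z$ along some sequence $N\to\infty$. For these, $\max_k|w_k-\bar w(t_k)|\to0$ by Lemmas 2.4 and 2.5. Moreover:

$(\ast)$ For each $\eta>0$ and all large $N$, the control $z^N$ is not constant on any subinterval of length $\eta$ of a given singular arc.

Indeed, the integrals of $\bar z$ and $1-\bar z$ over such subintervals are bounded away from zero. Both proofs below start from such a sequence and reach a contradiction.

### 3.1 Negative $\kappa$

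**Theorem 3.1.** If $\kappa(t_*)<0$ at a point $t_*$ of a singular arc, then critical controls are absent near $\bar z$.

*Proof.* Choose a subinterval of the arc on which $\kappa\le-4c<0$. By (2.2) and (2.5), $(1-2z_k)\hat\sigma_k\ge ch$ there for large $N$. A switch $z_{k+1}\ne z_k$ thus requires $|\hat\sigma_{k+1}-\hat\sigma_k|\ge2ch$. But $\dot{\bar\sigma}=0$ on the arc, so (2.4) gives $\hat\sigma_{k+1}-\hat\sigma_k=o(h)$ uniformly. Hence $z^N$ is constant on the subinterval, contrary to $(\ast)$. ∎

For $\gamma=0$, the two Euler schemes have opposite $\kappa$. Thus at least one of them has no critical controls near $\bar z$, unless $\langle\bar p,DB\,B\rangle$ vanishes on all singular arcs.

### 3.2 Vanishing $\kappa$

When $\kappa$ vanishes identically, the next order in $h$ matters. Let $\gamma=0$. We can express $\psi_k$ through the state and adjoint at either end of the step:

$$
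\psi_k=\psi_h^-(w_k,z_k)=\psi_h^+(w_{k+1},z_k).
$$

Explicitly, $\psi_h^-(w,z)=h^{-1}\langle p,(D_s\Phi_h)^{-1}\partial_z\Phi_h\rangle$, with derivatives taken at $(s,z)$. Similarly, $\psi_h^+(w,z)=h^{-1}\langle p,\partial_z\Phi_h(s^-,z)\rangle$, where $\Phi_h(s^-,z)=s$. Both are smooth up to $h=0$.

Define $\lambda(w)$ as the coefficient of $h^2$ in the Taylor expansion of $\psi_h^-(w,0)-\psi_h^-(w,1)$, and write $\lambda(t):=\lambda(\bar w(t))$.

The inequality $b(t_*)>0$ on a singular arc is the *strengthened Kelley condition* [13]. Under it, $\ddot{\bar\sigma}=0$ shows that $\bar z$ has the continuous representative $\sigma_2(\bar w,0)/b$ on the arc near $t_*$. With this representative,

$$
\sigma_2(\bar w(t),z)=b(t)\,(\bar z(t)-z). \tag{3.1}
$$

**Theorem 3.2.** Let $t_*$ be an interior point of a singular arc with $b(t_*)>0$. Suppose that $\gamma=0$ and that $(1-2\vartheta)\,DB\,B$ vanishes near $\bar s(t_*)$. Then critical controls are absent near $\bar z$ in each of the following cases:

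- (i) $\lambda(t_*)<b(t_*)/4$;
- (ii) $\lambda(t_*)<b(t_*)$ and $\bar z(t_*)$ is irrational.

*Proof.* Write $\lambda_*,b_*,z_*$ for the values of $\lambda,b,\bar z$ at $t_*$. After moving $t_*$ slightly in case (i), we may assume $0<z_*<1$. All indices below have $t_k$ near $t_*$.

*Step 1: a difference equation.* Implicit differentiation shows that $\partial_z\psi_h^-$ and $\partial_z\psi_h^+$ agree at corresponding arguments. Both equal

$$
\frac1h\Big\langle p^+,\ \partial_z^2\Phi_h-(D_s\partial_z\Phi_h)(D_s\Phi_h)^{-1}\partial_z\Phi_h\Big\rangle ,
$$

where $p^+$ is the adjoint at the end of the step. This smooth function has the expansion $-h(1-2\vartheta)\langle p^+,DB\,B\rangle+O(h^2)$. By hypothesis it is therefore $h^2$ times a smooth function.

Integrate it over $z\in[0,z_k]$, once with $w_k$ fixed and once with $w_{k+1}$ fixed. All states and adjoints involved lie within $O(h)$ of $w_k$. With $m_k:=\psi_h^-(w_k,0)$, we obtain

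$$
\psi_k=m_k-z_k\big(h^2\lambda(w_k)+O(h^3)\big),\qquad m_k=\psi_h^+(w_{k+1},0)+O(h^3). \tag{3.2}
$$

The explicit formulas also give $\psi_h^-(w,0)-\psi_h^+(w,0)=h\,\omega_h(w)$, with $\omega_h$ smooth in $(w,h)$ and

$$
\omega_0=\langle p,DB\,A-DA\,B\rangle=\sigma_1 .
$$

Hence $m_{k+1}-m_k=h\,\omega_h(w_{k+1})+O(h^3)$. Taking one more difference yields

$$
m_{k+1}-2m_k+m_{k-1}=h^2\sigma_2(w_k,z_k)+O(h^3).
$$

Put $\mu_k:=m_k/h^2$. By (3.1), (3.2) and (2.2), uniformly near $t_*$,

$$
\mu_{k+1}-2\mu_k+\mu_{k-1}=b(t_k)\big(\bar z(t_k)-z_k\big)+o(1), \tag{3.3}
$$

$$
z_k=0\ \Rightarrow\ \mu_k\ge0,\qquad\qquad z_k=1\ \Rightarrow\ \mu_k\le\lambda(t_k)+o(1). \tag{3.4}
$$

*Step 2: confinement.* Fix $\varepsilon>0$. Choose $\eta>0$ so small that, on $U:=[t_*-2\eta,t_*+2\eta]$, the relations above hold, $\lambda<\lambda_*+\varepsilon/2$, and both $b\bar z$ and $b(1-\bar z)$ are positive.

Suppose that $N$ is large, $|t_k-t_*|\le\eta$, and $\mu_k>\lambda_*+\varepsilon$. Then $z_k=0$ by (3.4), so the second difference in (3.3) is positive. One neighbor of $k$ thus has a larger value of $\mu$. At that neighbor the control is again zero and the second difference is again positive. By induction, $\mu$ increases and $z$ remains zero in that direction up to the end of $U$. This contradicts $(\ast)$.

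The case $\mu_k<0$ is excluded in the same way, with $z=1$ and negative second differences. Therefore $0\le\mu_k\le\lambda_*+\varepsilon$ whenever $|t_k-t_*|\le\eta$ and $N$ is large.

*Step 3: the limit.* Shift the index by $\lfloor Nt_*\rfloor$ and pass to a diagonal subsequence. Since $\varepsilon$ was arbitrary, we obtain sequences $\mu_j\in[0,\lambda_*]$ and $z_j\in\{0,1\}$, $j\in\mathbb Z$, with

$$
\mu_{j+1}-2\mu_j+\mu_{j-1}=b_*(z_*-z_j). \tag{3.5}
$$

As $\mu$ is bounded, $z$ is not constant. At an index with $z_j\ne z_{j+1}$,

$$
b_*=|\mu_{j+2}-3\mu_{j+1}+3\mu_j-\mu_{j-1}|\le4\lambda_*,
$$

which contradicts (i).

Equation (3.5) also shows that $\mu_j/b_*$ is congruent modulo $1$ to a quadratic polynomial in $j$ with leading coefficient $z_*/2$. If $z_*$ is irrational, these values are dense modulo $1$. This forces $\lambda_*\ge b_*$ and contradicts (ii). ∎

Recursion (3.5) is that of a second-order sigma–delta modulator [15]. Criticality confines its state to an interval that is too short.

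**Corollary 3.3.** Let $\gamma=0$, and let the strengthened Kelley condition hold at some point of a singular arc. Then critical controls are absent near $\bar z$ for every Runge–Kutta method of order at least three. If $B$ is constant, they are also absent for explicit Euler.

*Proof.* A method of order at least three differs from the exact flow by $h^4$ times a smooth function of $(s,z,h)$. Its function $\psi_h^-$ thus agrees up to $O(h^3)$ with that of the exact flow. The latter is the mean of $\sigma$ over the step, namely

$$
\sigma(w)+\tfrac h2\sigma_1(w)+\tfrac{h^2}6\sigma_2(w,z)+O(h^3).
$$

Hence $\lambda=b/6$.

For explicit Euler with constant $B$, the function $\psi_h^-=\langle p,(I+hDA)^{-1}B\rangle$ does not depend on $z$, so $\lambda=0$. Theorem 3.2(i) applies in both cases. ∎

**Example 3.4 (The constant $1/4$ is sharp).** Minimize $\int_0^1s^2$ subject to $\dot s=z-\frac12$ and $s(0)=-\frac14$. The relaxed solution is $\bar z=1$ on $[0,\frac12)$ and $\bar z=\frac12$ afterwards, with $b=2$.

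Use the midpoint rule and write $\hat s_k:=(s_k+s_{k+1})/2$. Then

$$
\psi_k=h\hat s_k+2h\sum_{l>k}\hat s_l,\qquad \psi_h^-=p-hs-\tfrac{h^2}2\big(z-\tfrac12\big),
$$

so $\lambda=b/4$. For odd $N$, let $k_0:=(N-1)/2$, take $z_k=1$ for $k\le k_0$, and alternate thereafter. Then $\hat s_k$ and $\psi_k$ are negative for $k<k_0$ and zero for $k\ge k_0$. These controls are critical and converge to $\bar z$.

## 4 Abundance of Critical Points

Throughout this section, $\bar z$ is a strict local minimizer with radius $\rho_0$.

### 4.1 Random Rounding

Let $u=u^N$ be relaxed controls with $u^N\to\bar z$ in $L^1$, and fix an integer $L\ge4$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with $L$ fixed. By $\varepsilon_L$ we denote quantities that are independent of $N$ and tend to zero as $L\to\infty$.

Group the time steps into blocks of $L$ steps, the last possibly shorter, with nodes $0=T_0<\dots<T_M=1$. Put $U_i:=N\int_0^{T_i}u$. Call block $i$ *mixed* if it has $L$ steps and $2\le U_i-U_{i-1}\le L-2$.

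If $T_i$ lies between two mixed blocks, draw $\delta_i$ uniformly from $[0,1)$. Otherwise set $\delta_i:=\frac12$. Then place

$$
\nu_i:=\lfloor U_i+\delta_i\rfloor-\lfloor U_{i-1}+\delta_{i-1}\rfloor
$$

ones in block $i$, uniformly at random, and zeros elsewhere. All draws are independent.

The number $\nu_i$ lies between zero and the length of the block. For a mixed block this follows from $|\nu_i-(U_i-U_{i-1})|<2$. For any other block it follows from $\delta_{i-1}=\delta_i$. We call the resulting binary control $z$ the *random rounding* of $u$, and define $y$ and $Y$ as in Lemma 2.4.

**Lemma 4.1.** The random rounding has the following properties.

- (i) $\|y\|\le(L+1)h$. On each block where $u$ is almost everywhere $0$, or almost everywhere $1$, one has $z=u$.
- (ii) Every event of probability at least $\frac12$ contains at least $\exp\big(N(\mathcal E-\varepsilon_L-o(1))\big)$ controls.
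- (iii) Let $I$ be the set of indices $i$ for which $\delta_i$ is not random. With probability tending to one,
$$
\|Y\|\le Lh^2\sum_{i\in I}\operatorname{dist}(U_i,\mathbb Z)+o(h).
$$

*Proof.* Claim (i) follows from the construction, since $y(T_i)=h(\lfloor U_i+\delta_i\rfloor-U_i)$.

For (ii), a given control has probability at most $\prod_i\binom L{\nu_i}^{-1}$, the product running over full blocks. The ratio $\nu_i/L$ is within $2/L$ of the mean of $u$ on block $i$. By (1.2), uniform continuity of $\operatorname{Ent}$ and Jensen's inequality,

$$
\sum_i\log\binom L{\nu_i}\ge N\Big(\int_0^1\operatorname{Ent}(u)-\varepsilon_L\Big)-O(1).
$$

The integral tends to $\mathcal E$.

For (iii), let $\tilde u$ be the blockwise mean of $u$, so that $\tilde u\to\bar z$ in $L^1$. On block $i$, the expectation $\mathbb Ey(t)$ is the linear interpolant of its nodal values plus $\int_{T_{i-1}}^t(\tilde u-u)$. Over $[0,1]$, the second part has $L^1$ norm at most $Lh\|\tilde u-u\|_{L^1}=o(h)$. The nodal value $\mathbb Ey(T_i)$ is zero for $i\notin I$ and has modulus $h\operatorname{dist}(U_i,\mathbb Z)$ for $i\in I$. Thus $\|\mathbb EY\|$ satisfies the claimed bound.

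The integrals of $y-\mathbb Ey$ over the blocks are centered and of size $O(h^2)$. Those with even index are independent, and so are those with odd index. Kolmogorov's maximal inequality shows that $\|Y-\mathbb EY\|\le h^{5/4}$ with probability tending to one. ∎

### 4.2 Positive $\kappa$

Suppose that $\mathcal Z$ is a union of $K\ge1$ disjoint singular arcs, with right endpoints $\tau_1<\dots<\tau_K$. The components of $[0,1]\setminus\mathcal Z$ are called *bang arcs*, and $\bar z$ is constant on each of them. Let $\zeta_r\in\{0,1\}$ be its value on the bang arc following $\tau_r$, with $\zeta_K:=0$ if $\tau_K=1$. Define the *phases*

$$
\theta_r:=\int_0^{\tau_r}(\bar z-\zeta_r)\,dt,\qquad r=1,\dots,K .
$$

They matter because the integral of a binary control up to a grid point is a multiple of $h$. The resulting error has the same order as the width of the band in (2.5).

**Theorem 4.2.** Let $\bar z$ be a strict local minimizer for which $\mathcal Z$ is a union of $K\ge1$ disjoint singular arcs. Suppose that $\kappa>0$ on $\mathcal Z$ and that $1,\theta_1,\dots,\theta_K$ are linearly independent over $\mathbb Q$. Then critical controls are abundant near $\bar z$ along a set $\mathcal N\subseteq\mathbb N$ with bounded gaps.

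*Proof.* Put $\kappa_0:=\min_{\mathcal Z}\kappa$, $\varepsilon:=\kappa_0/20$ and $\alpha:=\kappa_0/(8C_0)$.

*Step 1: a reference control.* For $h'=1/N'$, let $u$ minimize

$$
J^{h'}(z)+\varepsilon h'\|z-\bar z\|_{L^2}^2
$$

over the relaxed controls with $d(z,\bar z)\le\rho_0$. A minimizer exists by compactness and weak lower semicontinuity. Comparison with $\bar z$ and (2.3) give

$$
J(u)-J(\bar z)+\varepsilon h'\|u-\bar z\|_{L^2}^2\le h'\big(J_1(\bar z)-J_1(u)\big)+O(h'^2).
$$

Hence $J(u)\to J(\bar z)$ as $N'\to\infty$. Strict minimality and compactness imply $d(u,\bar z)\to0$. Dividing the inequality by $h'$ and using continuity of $J_1$, we then find $u\to\bar z$ in $L^2$.

For large $N'$ the constraint on $d$ is inactive. The first-order conditions give, almost everywhere,

$$
\sigma^{h'}[u]\ge-2\varepsilon h'\ \text{ where }u<1,\qquad \sigma^{h'}[u]\le2\varepsilon h'\ \text{ where }u>0. \tag{4.1}
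$$

By (2.4), it follows that $u=\bar z$ outside any fixed neighborhood of $\mathcal Z$ once $N'$ is large.

*Step 2: choice of the mesh.* Fix a point $\tau_r'$ in the bang arc following $\tau_r$, or $\tau_K':=1$ if $\tau_K=1$. Put $\theta_r(u):=\int_0^{\tau_r'}(u-\zeta_r)$, so that $\theta(u)\to\theta$.

By Weyl's theorem there is $j_0$ such that the points $j\theta$, $0\le j\le j_0$, are $\alpha/2$-dense modulo $\mathbb Z^K$ in the maximum norm. For large $N'$ we have $j_0|\theta(u)-\theta|_\infty\le\alpha/2$. Thus some $N\in\{N',\dots,N'+j_0\}$ satisfies

$$
\operatorname{dist}(N\theta_r(u),\mathbb Z)\le\alpha\qquad\text{for all }r. \tag{4.2}
$$

Let $\mathcal N$ be the set of these $N$. It has bounded gaps and does not depend on $L$. For each $N\in\mathcal N$, fix a corresponding $u=u^N$. Since $h'-h=O(h^2)$, the inequalities (4.1) hold with $h$ in place of $h'$, up to $O(h^2)$.

*Step 3: rounding.* Let $z$ be the random rounding of $u$. We estimate the sum in Lemma 4.1(iii).

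Apart from $o(N)$ nodes near $\mathcal Z$, the nodes in the bang arc after $\tau_r$ satisfy $U_i\equiv N\theta_r(u)$ modulo $1$, and those in an initial bang arc satisfy $U_i\in\mathbb Z$. By (4.2), the bang arcs contribute at most $(\alpha+o(1))h$.

Each node in $\mathcal Z$ with $i\in I$, other than $0$ and $1$, is adjacent to a block that is not mixed. Since $\tilde u\to\bar z$ in $L^1$, the total length of such blocks meeting $\mathcal Z$ is at most

$$
\operatorname{meas}\big\{t\in\mathcal Z:\bar z(t)\notin[3/L,1-3/L]\big\}+o(1)=\varepsilon_L+o(1).
$$

Consequently $\|Y\|\le(\alpha+\varepsilon_L+o(1))h$ with probability tending to one.

We also have $|y(1)|\le\alpha h$, because $U_M\equiv N\theta_K(u)$ modulo $1$. Together with $\|y\|^2=O(h^2)$, Lemma 2.4(ii) gives

$$
\|\sigma^h[z]-\sigma^h[u]\|\le\big(\kappa_0/4+\varepsilon_L+o(1)\big)h \tag{4.3}
$$

with probability tending to one.

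*Step 4: criticality.* Choose a neighborhood $V$ of $\mathcal Z$ on which $|\dot{\bar\sigma}|\le\varepsilon/(2L)$ and $\kappa\ge\kappa_0-\varepsilon$.

Let $t_k\notin V$. For large $N$, Step 1 and Lemma 4.1(i) show that $z_k$ equals the bang value of $\bar z$ at $t_k$. Moreover, $\psi_k-\bar\sigma(t_k)\to0$ uniformly, and $|\bar\sigma|$ is bounded away from zero outside $V$. So (2.2) holds at $k$.

Let $t_k\in V$ and $z_k=0$. By Lemma 4.1(i), $u<1$ on a set of positive measure in the block containing step $k$. By (2.4), $\sigma^h[u]$ varies by at most $\varepsilon h$ on this block. Thus (4.1) gives $\sigma^h[u]\ge-3\varepsilon h-O(h^2)$ throughout the block. Combining this with (4.3) and (2.5), we get

$$
\frac{(1-2z_k)\psi_k}h\ \ge\ \frac{\kappa_0-\varepsilon}2-3\varepsilon-\frac{\kappa_0}4-\varepsilon_L-o(1)\ =\ \frac{3\kappa_0}{40}-\varepsilon_L-o(1).
$$

The case $z_k=1$ is symmetric.

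For each sufficiently large $L$, the random rounding is therefore critical with probability tending to one, and it lies within $(L+1)h+d(u,\bar z)=o(1)$ of $\bar z$. Apply Lemma 4.1(ii) and let $L\to\infty$. ∎

### 4.3 Abundance on All Meshes

The arithmetic and structural hypotheses can be dropped when $\kappa$ is large enough. Along the extremal, let $P$ solve

$$
-\dot P=(D_sF)^\top P+P\,D_sF+\nabla_{ss}^2\langle\bar p,F\rangle,\qquad P(1)=\nabla^2g(\bar s(1)),
$$

and define

$$
q(t):=\langle B,PB\rangle+\langle\bar p,DB\,B\rangle .
$$

This is the quantity in Jacobson's necessary condition $q\ge0$ for singular arcs [14]. It depends neither on the scheme nor on $\gamma$.

**Theorem 4.3.** Let $\bar z$ be a strict local minimizer with $\kappa>q$ on $\mathcal Z$. Then critical controls are abundant near $\bar z$ along $\mathbb N$.

*Proof.* We show that every rounding of $\bar z$ can be made critical by changing $o(N)$ entries.

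*Step 1: nearly optimal controls.* By Lemma 2.5 and (2.3), binary controls satisfy

$$
J_N(z)-J^h(\bar z)=J(z)-J(\bar z)+h\big(J_1(z)-J_1(\bar z)\big)+O(h^2). \tag{4.4}
$$

Let $\mathcal S_N$ be the set of binary controls with $d(z,\bar z)\le\rho_0$ and $J_N(z)\le J^h(\bar z)+h$. On this set $J(z)\le J(\bar z)+O(h)$. Strict minimality and compactness show that $d(z,\bar z)\to0$ uniformly on $\mathcal S_N$. By (4.4) and continuity of $J_1$,

$$
J_N\ge J^h(\bar z)-o(h)\qquad\text{uniformly on }\mathcal S_N. \tag{4.5}
$$

Let $z$ be any outcome of the random rounding of $u=\bar z$. It agrees with $\bar z$ on blocks that do not meet $\mathcal Z$. Since $\bar\sigma$ is Lipschitz and $\mathcal Z$ is closed,

$$
\int_0^1\bar\sigma\,(z-\bar z)\le CLh\,\operatorname{meas}\{t:0<\operatorname{dist}(t,\mathcal Z)\le Lh\}=o(h).
$$

Lemma 2.4(iii) and (4.4) then give, uniformly over the outcomes,

$$
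J_N(z)\le J^h(\bar z)+o(h). \tag{4.6}
$$

In particular, all outcomes belong to $\mathcal S_N$ for large $N$.

*Step 2: the effect of one change.* Let $P_k$ be the Hessian of $s_k\mapsto g(s_N)$ with the controls held fixed. It satisfies

$$
P_k=(D_s\Phi_h)^\top P_{k+1}D_s\Phi_h+\nabla_{ss}^2\langle p_{k+1},\Phi_h\rangle .
$$

The recursions for $(s_k,p_k,P_k)$ are consistent discretizations of differential equations that are affine in the control. Their solutions therefore converge uniformly to $(\bar s,\bar p,P)$ when $h\to0$ and $z\in[0,1]^N$ tends to $\bar z$. For such controls, the chain rule gives

$$
\frac{\partial^2J_N}{\partial z_k^2}=\langle\partial_z\Phi_h,P_{k+1}\partial_z\Phi_h\rangle+\langle p_{k+1},\partial_z^2\Phi_h\rangle-2\gamma h^2=h^2\big(q(t_k)-\kappa(t_k)+o(1)\big).
$$

Suppose that $z\in\mathcal S_N$ violates (2.2) at $k$. Replacing $z_k$ by $1-z_k$ changes $J_N$ by

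$$
-h|\psi_k|+\tfrac12h^2\big(q(t_k)-\kappa(t_k)+o(1)\big).
$$

On a neighborhood of $\mathcal Z$, the function $\kappa-q$ is bounded below by a positive constant. Outside it, $|\psi_k|$ is bounded away from zero. In both cases $J_N$ decreases by at least $ch^2$, for a fixed $c>0$ and all large $N$. The control moves by $h$ in the metric $d$, so it remains in $\mathcal S_N$.

*Step 3: counting.* Start from an outcome of the rounding and change violating entries one at a time. By (4.5) and (4.6), the process ends at a critical control in $\mathcal S_N$ after at most $o(h)/(ch^2)=o(N)$ changes.

Each critical control is therefore reached from at most $\sum_{j\le o(N)}\binom Nj=e^{o(N)}$ outcomes. Lemma 4.1(ii) gives $n_N(\rho)\ge\exp(N(\mathcal E-\varepsilon_L-o(1)))$ for every $\rho>0$. Let $L\to\infty$. ∎

For explicit Euler with $\gamma=0$, the hypothesis reads $\langle B,PB\rangle<0$ on $\mathcal Z$. For any scheme, it holds once $\gamma$ is large enough.

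## 5 Further Characterizations

When the relaxed problem has only one extremal, the local results account for all KKT-critical points.

**Corollary 5.1.** Suppose that $\bar z$ is the only extremal, and let $n_N$ be the total number of KKT-critical points of (P$_N$).

- (i) Under the hypotheses of Theorem 3.1 or 3.2, $n_N=0$ for all large $N$.
- (ii) Under the hypotheses of Theorem 4.2 or 4.3, $\frac1N\log n_N\to\mathcal E$ along $\mathcal N$ or $\mathbb N$, respectively.

*Proof.* Let critical controls $z^N$ converge to a relaxed control $z$. Condition (2.2) implies $\int_0^1\psi\,(u-z^N)\ge0$ for every relaxed $u$, where $\psi$ is read as a step function. By Lemmas 2.4 and 2.5, $\psi\to\sigma^0[z]$ uniformly. Hence $\int_0^1\sigma^0[z]\,(u-z)\ge0$ for all $u$. Thus $z$ is an extremal and equals $\bar z$.

By compactness, $n_N=n_N(\rho)$ for every $\rho>0$ and all large $N$. The claims follow from the cited theorems and Lemma 2.3. ∎

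A scalar problem displays all the regimes.

**Example 5.2.** For $a,b,c>0$ and irrational $\xi\in(0,1)$, consider

$$
\text{minimize }\int_0^1\Big(\frac b2s^2+a\,s\,(z-\xi)\Big)dt+\frac{c-a}2\,s(1)^2\quad\text{subject to}\quad\dot s=z-\xi,\quad s(0)=0,
$$

discretized with $\gamma=0$. The cost equals $\frac b2\int_0^1s^2+\frac c2s(1)^2$, which is strictly convex in $z$. The only extremal is $\bar z\equiv\xi$. It is singular on $[0,1]$, with Kelley coefficient $b$ and

$$
\kappa=(1-2\vartheta)a,\qquad q(t)=c+b(1-t),\qquad \theta_1=\xi,\qquad \mathcal E=\operatorname{Ent}(\xi).
$$

Corollary 5.1 gives the following counts.

| Scheme | Number of KKT-critical points |
|---|---|
| Implicit Euler | $0$ for all large $N$ |
| Any method of order at least three | $0$ for all large $N$ |
| Explicit Euler | $e^{N\operatorname{Ent}(\xi)+o(N)}$ along a set with bounded gaps |
| Explicit Euler with $a>b+c$ | $e^{N\operatorname{Ent}(\xi)+o(N)}$ along $\mathbb N$ |

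The third line cannot be extended to all $N$. For explicit Euler, summation by parts gives

$$
J_N=\frac{bh}2\sum_{k<N}s_k^2+\frac c2s_N^2-\frac{ah^2}2\sum_{k<N}(z_k-\xi)^2,\qquad \psi_k=cs_N+bh\sum_{k<l<N}s_l-ah(z_k-\xi).
$$

Suppose that $z$ is critical and $cs_N>ah(1-\xi)$. Then (2.2) forces $z_{N-1}=0$, so $s_{N-1}>s_N>0$. Backward induction gives $z_k=0$ and $s_k>0$ for all $k$, contrary to $s_0=0$. The inequality $cs_N<-ah\xi$ is excluded in the same way.

Thus $Ns_N$ must lie in a fixed interval of length $a/c$. But $Ns_N\equiv-N\xi$ modulo $1$. If $a<c$, there is consequently no KKT-critical point for a set of $N$ of density $1-a/c$. In this range, the count passes infinitely often between zero and $e^{N\operatorname{Ent}(\xi)+o(N)}$.

Taking $b$ small and $a$ slightly below $c$ also shows that the hypothesis $\kappa>q$ in Theorem 4.3 cannot be replaced by $\kappa>\beta q$ for any constant $\beta<1$.

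**Remark 5.3.** Let $x^j\in\mathcal X$ converge to a feasible point of (P$_N$), and suppose that $\Psi(x^j,p^j,\Delta_j)/\min\{1,\Delta_j\}\to0$. By (2.1), the multipliers converge to the discrete adjoint and the limit is KKT-critical. In the situation of Corollary 5.1(i), a method that drives this scaled residual to zero therefore has no feasible accumulation point. The asymptotic KKT notion of [1] omits the scaling. It is not excluded by our results, because rapidly vanishing radii $\Delta_j$ remove the adjoint equations from (2.1).

## 6 Concluding Remarks

Along singular arcs, the existence of KKT-critical points depends on the transcription of the control problem. Under the strengthened Kelley condition, integrators of order at least three have none near the relaxed solution. A concave term that leaves all feasible objective values unchanged restores them near any strict local minimizer, and then produces them at the largest possible exponential rate.

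Some borderline cases remain open. These are $\kappa\ge0$ with zeros not covered by Theorem 3.2, and $\kappa\equiv0$ with $\lambda$ at or above the thresholds of that theorem. The second case leads to the problem of finding the shortest interval that contains a solution of (3.5). We have also not treated several binary controls, terminal constraints, or combinatorial constraints that couple the time steps.
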